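\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{Robust estimation in controlled branching processes with inherited outliers: exact minimax theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies robust inference for supercritical branching processes, including those with additive random control, when outliers are inherited. Each individual is aberrant with probability $\eps$, and the whole subtree of an aberrant individual is arbitrary. The proportion of corrupted observations may then tend to one, and disparity-based estimators break down at every $\eps>0$. We construct least favourable distributions and exactly minimax tests for any number of generations. We determine the limiting local minimax risk for the offspring parameter and give an estimator that attains it. For small $\eps$, the best error achievable from a long observation is asymptotic to $\eps/(2\kappa^*)$, where $\kappa^*>0$ is given by a variational formula. For families such as the Poisson and the geometric, no procedure that ignores the genealogy can improve on the order $\sqrt\eps$. We also obtain a posterior distribution that is efficient under the model and robust to inherited outliers.
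\end{abstract}

\section{Introduction}

Branching processes describe populations of cells, infections or particles through the reproduction of their members. In a controlled branching process (CBP), a random mechanism also decides how many progenitors each generation has. Likelihood inference for the offspring law is sensitive to aberrant individuals, and several robust alternatives have been proposed. Minimum Hellinger distance estimation for Galton--Watson processes (GWPs) was studied in \cite{SV}, and general disparities for CBPs in \cite{GMP}. Gonz\'alez, Minuesa, del Puerto and Vidyashankar \cite{GMPV} adapted the disparity-based posterior of \cite{HV} to CBPs, with the aim of making Bayesian inference on tree-structured data both efficient and robust. See also \cite{SSZ} for the qualitative robustness of the Lotka--Nagaev estimator.

In these works, contamination acts on the offspring law. An outlier has an unusual number of children, but the children behave normally. The litters therefore remain independent and identically distributed (i.i.d.), and the robustness theory is the classical one. In a real lineage, the causes of aberrant behaviour are often passed on. A mutant founds a clone, and a tracking error in a time-lapse recording attaches a whole wrong subtree. If this happens to each individual with probability $\eps$, a line of descent of length $n$ is unaffected only with probability $(1-\eps)^n$. It is then unclear whether anything can be learned from the later generations.

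Some related problems have been treated in other fields. For i.i.d.\ data, Huber \cite{H65,H68} found minimax tests and confidence limits by clipping the likelihood ratio, and Rieder \cite{R80} developed the corresponding local asymptotic theory of estimation. The robust posteriors of \cite{BB,FAM} also concern independent observations. Qiao and Valiant \cite{QV} consider the corruption of whole batches of a fixed size. Kailkhura et al.\ \cite{K} study detection in a fixed tree network whose faulty nodes can alter the messages of their successors. Hopkins and Li \cite{HL} show that belief propagation on a regular tree withstands an adversary who controls randomly chosen leaves. Our adversary is semirandom in the same sense, but it acts at every level and changes the tree itself. To our knowledge, the minimax problem for inherited contamination of a branching process has not been studied before.

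The present paper solves this problem. Let $m>1$ be the growth rate of the process and let $W=\lim Z_n/m^n$. Suppose that we observe $n$ generations and tolerate an error $d_n\to0$, with $\eps_n/(2d_n)\to\kappa$ and $d_n^2m^n\to s$. Our main result, Theorem~\ref{thm:minimax}, states that the minimax probability of overshooting or undershooting by $d_n$, given survival, converges to
\[
E\big[\Phi\big(-\sqrt{s\,v(\kappa)\,W}\big)\,\big|\,W>0\big]\quad\text{if }\kappa<\kappa^*,\qquad\text{and to }\ \tfrac12\quad\text{if }\kappa>\kappa^*.
\]
Here $\Phi$ is the standard normal distribution function. The quantity $v(\kappa)$ is a Fisher information obtained by clipping the score at every individual, from the leaves to the root. The threshold $\kappa^*$ is given by \eqref{eq:kstar} below, and it is positive for every supercritical process. Thus an error of order $\eps+m^{-n/2}$ is attainable even when almost all the data are corrupted. Its constant is generally larger than the classical one, and it can diverge as $m\downarrow1$. The genealogy, which carries no information under the model once the litter counts are known, is essential for this result.

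The rest of the paper is arranged as follows. Section~\ref{sec:model} gives the model and the hypotheses, and Section~\ref{sec:method} constructs the estimator. Its asymptotic behaviour and its Bayesian version are described in Section~\ref{sec:asym}. Section~\ref{sec:rob} contains the minimax theorems. Examples follow in Section~\ref{sec:ex} and final comments in Section~\ref{sec:concl}. The proofs are collected in the Supplementary material.

\section{The probability model}\label{sec:model}

A CBP with one ancestor is given by
\[
Z_0=1,\qquad Z_{n+1}=\sum_{j=1}^{\phi_n(Z_n)}X_{nj},\qquad n\in\N_0,
\]
where the offspring variables $X_{nj}$ are i.i.d.\ and independent of the control. We consider \emph{additive} controls, $\phi_n(k)=\sum_{i\le k}\phi_{ni}$ with i.i.d.\ terms. These include the GWP and the binomial and Poisson controls used in the examples of \cite{GMPV}. Each individual then gives rise to its own progenitors, and its \emph{record} $x$ lists their offspring numbers. Records are i.i.d., and a record determines the number $N(x)$ of children.

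Only this structure will be used. We therefore fix a countable set $\cX$ of records, a function $N:\cX\to\N_0$ and a family $\{p_\theta:\theta\in\Theta\}$ of distributions on $\cX$. We write
\[
\ell_\theta=\partial_\theta\log p_\theta,\qquad I(\theta)=E_\theta[\ell_\theta^2],\qquad m(\theta)=E_\theta[N],
\]
and we omit $\theta$ when no confusion can arise. The following hypotheses are in force throughout.
\begin{enumerate}[label=(H\arabic*)]
\item $\Theta\subset\R$ is a compact interval with non-empty interior. For each $x$, the function $\theta\mapsto p_\theta(x)$ is positive and twice continuously differentiable. The family is identifiable, and $I(\theta)>0$ and $m(\theta)>1$ on $\Theta$.
\item $\sup_\theta E_\theta[(N+|\ell_\theta|+|\partial_\theta\ell_\theta|)^r]<\infty$ for every $r\ge1$.
\end{enumerate}

Let $\cT_0$ be a one-point set. Let $\cT_h$ be the countable set of trees $t=(x;t_1,\dots,t_{N(x)})$ with $x\in\cX$ and $t_i\in\cT_{h-1}$. Such a tree contains the records of generations $0,\dots,h-1$. An individual $w$ of generation $|w|$ has \emph{height} $h-|w|$ and subtree $t_w$. The size of generation $j$ is $Z_j(t)$.

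The uncontaminated family tree $T$ is called the \emph{ideal tree}, and $G^h_\theta$ denotes its law on $\cT_h$. The generation sizes $Z_j$, the survival event $S$ and the limit $W=\lim Z_j/m^j$ always refer to the ideal tree. Under (H2), $S=\{W>0\}$ almost surely \cite{AN}.

\emph{Hereditary contamination at level $\eps$} is defined as follows. Each individual of $T$, including the ancestor, is independently marked as \emph{aberrant} with probability $\eps$. A tree $t\in\cT_n$ is \emph{compatible} with the marked tree if it arises by replacing the subtree of each aberrant individual that has no aberrant ancestor by an arbitrary tree of the same height. The replacement includes the record of that individual. The statistician observes a compatible tree and does not see the marks. The observed tree is chosen by a \emph{mechanism}, which is any randomized rule with access to $\theta$, $n$, the ideal tree and all the marks.

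\section{Estimators using clipped scores}\label{sec:method}

The procedures of \cite{SV,GMP,GMPV} are built on the empirical offspring distribution $\hat p_n$, pooled over all generations. The next example shows that pooling cannot withstand inherited outliers.

\begin{ex}
Consider a GWP. Let each aberrant individual without aberrant ancestors found a GWP with parameter $\theta'$, where $m(\theta')>m(\theta)$. Suppose that $\eps>0$ and that the unaffected population survives. Then infinitely many clones are founded. Almost surely one of them survives and grows like $m(\theta')^n$, so the proportion of mutants tends to one. The mutant litters, listed generation by generation, are i.i.d., and hence $\hat p_n\to p_{\theta'}$ in $l_1$. Every continuous Fisher consistent functional of $\hat p_n$ therefore converges to $\theta'$, however small $\eps$ is. In the limit the pooled data fit the wrong parameter perfectly.
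\end{ex}

For a function $f$ of a tree, put $(Af)(t)=\sum_{i\le N(x)}f(t_i)$. The score of $G_\theta^h$ satisfies $\Lambda_0=0$ and $\Lambda_h=\ell+A\Lambda_{h-1}$, where $\ell$ is evaluated at the record of the root. We clip this recursion at each step. Given $\kappa>0$, the \emph{clipped scores} are $Y_0=0$ and
\begin{equation}\label{eq:Y}
U_h=\ell+AY_{h-1},\qquad Y_h=\max\{-b_h^-,\min\{U_h,b_h^+\}\},
\end{equation}
where $b_h^\pm=\inf\{z\ge0:E_\theta(\pm U_h-z)_+\le\kappa\}$. The same expected amount is removed from each tail, so $E_\theta Y_h=0$.

Let $Y_h^{w,\pm}$ be the value of \eqref{eq:Y} at the root when the value at $w$ is reset to $\pm b^\pm_{h-|w|}$. Define
\[
V_h=E_\theta[Y_h^2],\qquad c_h=E_\theta[Y_h\Lambda_h],\qquad \beta_h^\pm=E_\theta\sum_{|w|<h}|Y_h^{w,\pm}-Y_h|.
\]
These measure the noise in $Y_h$, its response to the parameter and its response to contamination. Finally, let
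\begin{equation}\label{eq:kstar}
\kappa^*(\theta)=\inf_Y\ \frac12\,E_\theta\Big|\ell_\theta(x)+\sum_{i=1}^{N(x)}Y(T_i)-Y(T)\Big|,
\end{equation}
where $T=(x;T_1,\dots,T_{N(x)})$ and $Y$ ranges over the bounded centred functions of finitely many generations.

\begin{prop}\label{prop:info}
\begin{enumerate}
\item The limits $v(\theta,\kappa)=\lim m^{-h}V_h$ and $c(\theta,\kappa)=\lim m^{-h}c_h$ exist locally uniformly and are continuous. Both tend to $I/(m-1)$ as $\kappa\to0$, uniformly in $\theta$.
\item $0<\kappa^*(\theta)\le\frac12E_\theta|\ell_\theta|$, and $v(\theta,\kappa)>0$ if and only if $\kappa<\kappa^*(\theta)$.
\item On the set $\{\kappa<\kappa^*(\theta)\}$, the limits $\beta^\pm=\lim m^{-h}\beta_h^\pm$ exist locally uniformly, are continuous and satisfy
\begin{equation}\label{eq:identity}
c=v+\kappa(\beta^++\beta^-).
\end{equation}
\end{enumerate}
\end{prop}

We now fix a continuous function $\kappa(\cdot)$ with $0<\kappa(\theta)<\kappa^*(\theta)$. The set $\{v>0\}$ is open and contains $\Theta\times(0,\kappa_1]$ for some $\kappa_1>0$. Hence any value in $(0,\kappa^*(\theta_0))$ may be prescribed at a given point $\theta_0$. All quantities at $\theta$ are computed with $\kappa(\theta)$, and we put
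\[
\gamma^\pm(\theta)=\beta^\pm/c,\qquad \rho_h(\theta)=m(\theta)^{-2h/5}.
\]
By \eqref{eq:identity}, $\gamma^++\gamma^-<1/\kappa$. The estimator involves two integers $k$ and $h_0$, and it is built in three steps.

\emph{Correction.} Let $\vartheta\in\Theta$ and $t\in\cT_h$ with $Z_h(t)>0$. Put $L=\lfloor h/20\rfloor$ and $g=\lfloor h/3\rfloor$. Give each individual $w$ of height $L$ the value $Y_L^\vartheta(t_w)$. Give each individual of height $j>L$ the sum of the values of its children, truncated to $[-m(\vartheta)^{3j/4},m(\vartheta)^{3j/4}]$. With $\Sigma_h(\vartheta)$ the value at the root, set
\[
D_h(\vartheta)=\frac{\Sigma_h(\vartheta)}{Z_g(t)\,m(\vartheta)^{h-L-g}\,c_L(\vartheta)}.
\]

\emph{Update.} Given $u\in\Theta$, let $j$ be the least integer with $2^{-j}\le\rho_h(u)$. Round $u$ down to a point $\vartheta$ of the grid $\min\Theta+2^{-j}\N_0$, and call $\vartheta+D_h(\vartheta)$ the \emph{target}. Let $\cU_h(u)$ be the point nearest to the target in
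\[
\Theta\cap[u-2\rho_{h-k}(u),\,u+2\rho_{h-k}(u)].
\]

\emph{Recursion.} For $h\ge h_0$, the estimate $\hat\theta_h(t)$ is left undefined if $Z_h(t)=0$. Otherwise it is given as follows.
\begin{itemize}
\item If $h<h_0+k$, it minimizes the $l_2$ distance between $p_\theta$ and the empirical distribution of the records of generation $h-1$.
\item If $h\ge h_0+k$, then $\hat\theta_h(t)=\cU_h(u)$, where $u$ is the lower median of those estimates $\hat\theta_{h-k}(t_w)$, $|w|=k$, that are defined.
\end{itemize}
In the statements below, an undefined estimate counts as an error.

\begin{remark}
The estimator does not depend on $\eps$. The rounding is Le Cam's device for one-step estimators (see \cite[Section 5.7]{vdV}). Repeated majority votes go back to von Neumann \cite{vN}, and repeated medians are used in \cite{RB}. Here the medians protect the accuracy already reached, and the corrections improve it until it is of order $\eps$.
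\end{remark}

\section{Asymptotic properties}\label{sec:asym}

Our first result allows the contamination level to stay fixed while $n$ grows.

\begin{thm}\label{thm:fixed}
One can choose $k$ and $h_0$, depending only on the family and on $\kappa(\cdot)$, so that the following holds. There are $\eps_0,C>0$, a function $\omega$ with $\omega(\eps)\to0$ as $\eps\to0$, and a sequence $\pi_n\to0$ such that
\[
P_\theta\Big[-(\gamma^-+\omega(\eps))\eps-\rho_n\le\hat\theta_n-\theta\le(\gamma^++\omega(\eps))\eps+\rho_n\ \Big|\ S\Big]\ge1-C\eps-\pi_n
\]
for all $\theta\in\Theta$, $0\le\eps\le\eps_0$, $n\ge h_0$ and all mechanisms.
\end{thm}

A failure probability of order $\eps$ cannot be avoided, since the ancestor may be aberrant. We keep these values of $k$ and $h_0$ from now on. The next theorem separates the sampling error from the effect of contamination.

\begin{thm}\label{thm:expansion}
Let $\theta_n\to\theta\in\mathrm{int}(\Theta)$ and $\eps_n\to0$, with arbitrary mechanisms, and put $m_n=m(\theta_n)$. There are functions $\xi_n$ of the ideal tree such that, under $P_{\theta_n}[\,\cdot\,|S]$,
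\begin{equation}\label{eq:expansion}
\mathrm{dist}\Big(\hat\theta_n-\theta_n-m_n^{-n/2}\xi_n,\ [-\gamma^-\eps_n,\gamma^+\eps_n]\Big)=o_P\big(\eps_n+m_n^{-n/2}\big)
\end{equation}
and
\begin{equation}\label{eq:clt}
\big(\xi_n,\,Z_n/m_n^n\big)\xrightarrow{d}\Big(\frac{\sqrt v}{c\sqrt W}\,\mathcal N,\ W\Big).
\end{equation}
Here $W$ has its law under $P_\theta[\,\cdot\,|S]$, and $\mathcal N$ is an independent standard normal variable.
\end{thm}

In particular, without contamination $(Z_0+\dots+Z_{n-1})^{1/2}(\hat\theta_n-\theta)$ is asymptotically normal with variance $v/((m-1)c^2)$. This variance tends to the efficient value $1/I(\theta)$ as $\kappa\to0$.

Full efficiency can be combined with the bound of Theorem~\ref{thm:fixed} in a Bayesian procedure. Let $\Pi_n$ be an ordinary or disparity-based posterior with positive density. Let $\Pi_n^\dagger$ be $\Pi_n$ conditioned on the interval $[\hat\theta_n-1/n,\hat\theta_n+1/n]$.

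\begin{cor}\label{cor:bayes}
\begin{enumerate}
\item Theorem~\ref{thm:fixed}, with $\rho_n+1/n$ in place of $\rho_n$, holds simultaneously for all points of the support of $\Pi_n^\dagger$. In particular, it holds for the mean and for any mode.
\item Let $\eps=0$ and $\theta\in\mathrm{int}(\Theta)$, and take all limits in probability given $S$. Let $\bar\theta_n$ and $s_n$ be statistics with $n(\bar\theta_n-\theta)\to0$ and $s_n/n\to\infty$. Suppose that the density $f_n$ of $s_n(\vartheta-\bar\theta_n)$, for $\vartheta\sim\Pi_n$, satisfies
\[
\int(1+|y|)\,|f_n(y)-\varphi(y)|\,dy\to0
\]
for a centred normal density $\varphi$. Then the same is true under $\Pi_n^\dagger$.
\end{enumerate}
\end{cor}

The convergence assumed in (ii) is the Bernstein--von Mises property given for disparity-based posteriors in \cite[Theorem 4]{GMPV}. Whenever it holds, the means of $\Pi_n$ and $\Pi_n^\dagger$ are asymptotically equivalent, so no efficiency is lost under the model.

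\section{Robustness properties}\label{sec:rob}

We begin with an exact result. Fix two positive laws $p_0,p_1$ on $\cX$ and a level $\eps\in(0,1)$. We define laws $\mu_0^h,\mu_1^h$ on $\cT_h$ recursively, starting from the trivial law on $\cT_0$. Put
\[
\nu_i^h(x;t_1,\dots,t_{N(x)})=p_i(x)\prod_j\mu_i^{h-1}(t_j),\qquad i=0,1.
\]
If $d_{TV}(\nu_0^h,\nu_1^h)>\eps/(1-\eps)$, take Huber's pair \cite{H65},
\[
\mu_0^h=(1-\eps)\max\{\nu_0^h,\nu_1^h/r_h^+\},\qquad \mu_1^h=(1-\eps)\max\{\nu_1^h,r_h^-\nu_0^h\},
\]
where the constants $r_h^-<1<r_h^+$ give total mass one. Otherwise, let both laws be proportional to $\max\{\nu_0^h,\nu_1^h\}$, and put $r_h^\pm=1$. In either case $R_h=\mu_1^h/\mu_0^h$ satisfies
\begin{equation}\label{eq:R}
R_h=\max\{r_h^-,\min\{\tilde R_h,r_h^+\}\},\qquad \tilde R_h(t)=\frac{p_1(x)}{p_0(x)}\prod_jR_{h-1}(t_j).
\end{equation}

\begin{thm}\label{thm:lfd}
For every $n$ and $\eps\in(0,1)$:
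\begin{enumerate}
\item For $i=0,1$, some mechanism under $p_i$ gives the observed tree the law $\mu_i^n$.
\item Among all mechanisms under $p_0$, this one makes $R_n$ stochastically largest. Among all mechanisms under $p_1$, the one giving $\mu_1^n$ makes $R_n$ stochastically smallest.
\item At each significance level, the Neyman--Pearson test of $\mu_0^n$ against $\mu_1^n$ based on $R_n$ maximizes the worst-case power between the two contaminated models. The least possible sum of the two worst-case error probabilities is $1-d_{TV}(\mu_0^n,\mu_1^n)$.
\end{enumerate}
\end{thm}

For estimation we use the criterion of \cite{H68,R80}. Given $\theta_0\in\mathrm{int}(\Theta)$, positive levels $\eps_n$ and positive tolerances $d_n\to0$, let
\[
\cR_n=\inf_{\tilde\theta}\ \sup_{|\theta-\theta_0|\le\sqrt{d_n}}\ \sup_{\text{mechanisms}}\ \max_\pm\ P_\theta\big[\pm(\tilde\theta-\theta)\ge d_n\,\big|\,S\big].
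\]
The infimum is over all randomized estimators based on the observed tree in $\cT_n$. A coin toss between the endpoints of $\Theta$ has risk $1/2$ for large $n$, so this value means that the data are useless. The following is our main result.

\begin{thm}\label{thm:minimax}
Suppose that $\eps_n/(2d_n)\to\kappa\in(0,\infty)$ and $d_n^2\,m(\theta_0)^n\to s\in[0,\infty]$.
\begin{enumerate}
\item If $\kappa>\kappa^*(\theta_0)$, then $\cR_n\to1/2$.
\item If $\kappa<\kappa^*(\theta_0)$, then
\[
\cR_n\to E_{\theta_0}\Big[\Phi\Big(-\sqrt{s\,v(\theta_0,\kappa)\,W}\Big)\,\Big|\,S\Big],
\]
which is $0$ when $s=\infty$. With $\kappa(\theta_0)=\kappa$, the limit is attained by
\[
\tilde\theta_n=\hat\theta_n-\tfrac12\eps_n\big(\gamma^+(\hat\theta_n)-\gamma^-(\hat\theta_n)\big).
\]
\end{enumerate}
\end{thm}

\begin{remark}
\begin{enumerate}[label=(\alph*)]
\item When $s=\infty$, the risk jumps from $1/2$ to $0$ as the tolerance crosses $\eps/(2\kappa^*)$. This is therefore the exact first-order minimax bias.
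\item Under classical contamination, two parameter values can be confused exactly when their laws are within total variation distance $\eps/(1-\eps)$; see \cite{H65,HS}. This gives the threshold $\eps/E|\ell|$, which corresponds to $Y=0$ in \eqref{eq:kstar}. The other choices of $Y$ describe what inheritance adds.
\item If $\ell_\theta$ never vanishes, then $\kappa^*<\frac12E|\ell|$. Indeed, for $Y=\mathrm{sgn}\,\ell-E\,\mathrm{sgn}\,\ell$, the derivative of $E|\ell+\lambda(AY-Y)|$ at $\lambda=0$ is $-\mathrm{Var}(\mathrm{sgn}\,\ell)<0$.
\end{enumerate}
\end{remark}

Finally, consider the \emph{counts}: the number of observed individuals of each generation with each record. They are sufficient under the model, and they determine the sample $\mathcal Z_n^*$ used in \cite{GMP,GMPV}.

\begin{thm}\label{thm:counts}
Assume that $N$ takes every value in $\N_0$. Let $\eps_n\to0$ and $d_n=o(\sqrt{\eps_n})$. If the infimum in $\cR_n$ is restricted to estimators based on the counts, then $\cR_n\to1/2$.
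\end{thm}

Thus no choice of disparity, of prior or of weights for the generations can bring such methods below the order $\sqrt\eps$.

\section{Examples}\label{sec:ex}

\subsection{Power series offspring laws}

Consider a GWP whose offspring law belongs to a power series family, parametrized by its mean $m$, with variance $\sigma^2$. Hypotheses (H1) and (H2) hold on compact supercritical intervals inside the parameter space, and $\ell=(N-m)/\sigma^2$.

Let $\zeta=P[S]$ and $Y=\sigma^{-2}(\zeta^{-1}1_S-1)$. This function is an $L^1$ limit of functions allowed in \eqref{eq:kstar}, so it may be used to bound $\kappa^*$. If $K$ is the number of children of the ancestor whose lines survive, then
\[
\ell+AY-Y=\sigma^{-2}\big\{\zeta^{-1}(K-1)_+-(m-1)\big\}.
\]
This variable is centred and at least $-(m-1)/\sigma^2$. Hence $\kappa^*\le(m-1)/\sigma^2$, and the minimax bias for the offspring mean satisfies
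\[
\frac{\eps}{2\kappa^*}\ge\frac{\eps\,\sigma^2}{2(m-1)}.
\]
For the Poisson law with $1<m<2$, one has $\frac12E|\ell|=me^{-m}$. Inheritance then multiplies the classical threshold by at least $m^2e^{-m}/(m-1)$, which exceeds $7$ at $m=1.05$.

\subsection{Cell lineages with unknown control}\label{sec:cells}

In the oligodendrocyte model of \cite{GMPV}, a precursor cell emigrates, dies, differentiates or divides. These are the four records, with $N=2$ for division and $N=0$ otherwise. There are three free probabilities, and one of them belongs to the control. The following result covers this model in its supercritical range.

\begin{prop}\label{prop:multi}
Let $\Theta\subset\R^d$ be a compact box. Assume (H1) and (H2) with gradients and Hessians, and with $I(\theta)$ positive definite. There is an estimator, not depending on $\eps$, that satisfies Theorem~\ref{thm:fixed} in each coordinate with $\gamma^\pm$ replaced by a constant. Under the conditions of Theorem~\ref{thm:expansion}, its error is $O_P(\eps_n+m_n^{-n/2})$.
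\end{prop}

\section{Concluding remark}\label{sec:concl}

We have determined how accurately the reproduction law can be estimated when aberrant behaviour is passed on to descendants. The reason for the positive answer is simple. In a subtree of height $h$, the response of the score to the parameter grows like $m^h$, while its noise grows like $m^{h/2}$. One can clip between these two scales, and the damage done at the different heights is then summable.

Our results require an additive control. The sharp constants concern a scalar parameter, and the estimation results require $\eps$ to be small. We have not treated controls under which clones compete for resources, the critical case $m=1$, or the behaviour of the risk exactly at $\kappa=\kappa^*$.

\section{Supplementary material}

Constants $C$ may change from line to line. They do not depend on $\theta$, $h$, $n$ or $\eps$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\|\cdot\|_1$ also for the $l_1$ norm of a signed measure.

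For a centred variable $Y$ and $z\ge0$, put $\cE^\pm(Y,z)=E(\pm Y-z)_+$. We write $Y\preceq Y'$ for the convex order, that is, $Ef(Y)\le Ef(Y')$ for all convex $f$. For centred variables this is equivalent to $\cE^\pm(Y,\cdot)\le\cE^\pm(Y',\cdot)$ for both signs \cite[Section 3.A]{SS}. The order is preserved by mixtures, and by sums and products of independent variables.

\subsection{Proof of properties of the clipped scores}

We first record some uniform versions of standard facts.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item For $r\ge2$, $\|Z_j\|_r\le C_rm^j$ and $\|\Lambda_h\|_r\le C_rm^{h/2}$. Moreover, $\|Z_j/m^j-W\|_2\le Cm^{-j/2}$.
\item If $\delta=\theta-\vartheta$ and $h|\delta|\le1$, then
\[
\|G_\theta^h-G_\vartheta^h\|_1\le C|\delta|m^{h/2},\qquad \|G_\theta^h-(1+\delta\Lambda_h^\vartheta)G_\vartheta^h\|_1\le C\delta^2m^h.
\]
\item $P_\theta[S]$ is positive and continuous, and $P_\theta[Z_j>0]\to P_\theta[S]$ uniformly. The law of $W$ given $S$ is weakly continuous in $\theta$. For each $M$, $\sup_\theta P_\theta[1\le Z_j\le M]\to0$.
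\end{enumerate}
\end{lem}

\begin{proof}
For i.i.d.\ centred $\eta_i$, independent of $Z$, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:MZ}
\Big\|\sum_{i\le Z}\eta_i\Big\|_r\le C_r\|Z\|_r^{1/2}\|\eta_1\|_r.
\end{equation}
Hence $z_j=\|Z_j\|_r/m^j\ge1$ satisfies $z_{j+1}\le z_j(1+C_rm^{-j/2})$, and so it is bounded. The rest of (i) follows by applying \eqref{eq:MZ} to the contribution of each generation to $\Lambda_h$ and to $W$.

By (H2), $m(\cdot)$ is Lipschitz, so $m(\theta')^h\le Cm^h$ for $\theta'$ between $\vartheta$ and $\theta$. The first two derivatives of $G^h_\theta$ are $\Lambda_hG_\theta^h$ and $(\Lambda_h^2+\partial_\theta\Lambda_h)G_\theta^h$. Their norms are $O(m^{h/2})$ and $O(m^h)$, and Taylor's formula gives (ii).

The extinction probability is the unique fixed point in $[0,1)$ of a strictly convex generating function that is continuous in $\theta$. It is therefore continuous, and Dini's theorem gives the uniform convergence in (iii). By (i) and (ii), the law of $W$ is weakly continuous. Its atom at zero is $P_\theta[S^c]$, so the conditional law is weakly continuous too. In particular, $1/W$ is tight given $S$, uniformly in $\theta$. Together with (i), this yields the last assertion.
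\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:info}}]
(i) By \eqref{eq:Y},
\begin{equation}\label{eq:excess}
\cE^\pm(Y_h,z)=\big(\cE^\pm(U_h,z)-\kappa\big)_+.
\end{equation}
Thus $Y_h\preceq U_h$, and by induction $U_h\preceq\Lambda_h$. It follows that $\|U_h\|_4\le Cm^{h/2}$.

Put $e_h=U_h-Y_h$, so that $\|e_h\|_1\le2\kappa$ and $|e_h|\le|U_h|$. If $b_h^\pm>0$, then $\kappa=\cE^\pm(U_h,b_h^\pm)\le E[U_h^4]/(b_h^\pm)^3$. Using also $\|e_h\|_2\le\|e_h\|_1^{1/3}\|e_h\|_4^{2/3}$, we obtain
\begin{equation}\label{eq:bounds}
b_h^\pm\le C\kappa^{-1/3}m^{2h/3},\qquad \|e_h\|_2\le C\kappa^{1/3}m^{h/3}.
\end{equation}
For centred $f$ and $f'$, one has $E[\ell\,Af]=0$ and $E[Af\,Af']=mE[ff']$. Therefore
\begin{align*}
V_h-I-mV_{h-1}&=-\|e_h\|_2^2-2\kappa(b_h^++b_h^-)=O(\kappa^{2/3}m^{2h/3}),\\
c_h-I-mc_{h-1}&=-E[e_h\Lambda_h]=O(\kappa^{1/3}m^{5h/6}).
\end{align*}
Dividing by $m^h$ and summing proves the locally uniform convergence and the limits as $\kappa\to0$. For fixed $\kappa$ it also gives
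\begin{equation}\label{eq:Vrate}
V_h=vm^h+O(m^{2h/3}).
\end{equation}
The function $\cE^\pm(U_h,\cdot)$ is strictly decreasing where it is positive. By induction and uniform integrability, $b_h^\pm$ and $Y_h(t)$ are therefore continuous in $(\theta,\kappa)$. So are $V_h$, $c_h$ and $\beta_h^\pm$, and hence so are $v$ and $c$.

(ii) The upper bound on $\kappa^*$ comes from $Y=0$. Let $\kappa>\kappa^*$, and choose $Y$ in \eqref{eq:kstar} with $\frac12\|\ell+AY-Y\|_1<\kappa$. If $Y_{h-1}\preceq Y$, then
\[
\cE^\pm(U_h,z)\le\cE^\pm(\ell+AY,z)\le\cE^\pm(Y,z)+\kappa,
\]
and \eqref{eq:excess} gives $Y_h\preceq Y$. Since $Y_0=0\preceq Y$, the sequence $V_h$ is bounded and $v=0$. By (i), it follows that $\kappa^*>0$ and that $v=0$ at $\kappa^*$ as well.

Conversely, suppose that $v=0$. We first show that $A$ expands the $L^1$ norm. For i.i.d.\ centred $\eta_i$, symmetrization and the inequalities of Khintchine and Cauchy--Schwarz give
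\[
E\Big|\sum_{i\le z}\eta_i\Big|\ge C^{-1}E\Big(\sum_{i\le z}\eta_i^2\Big)^{1/2}\ge C^{-1}\sqrt z\,E|\eta_1|.
\]
By H\"older's inequality, $E\sqrt{Z_j}\ge(EZ_j)^{3/2}/\|Z_j\|_2\ge C^{-1}m^{j/2}$. Hence there are $j$ and $\lambda>m^{j/3}$ such that $\|A^jf\|_1\ge\lambda\|f\|_1$ for all centred $f$.

Now $Y_{h+j}=A^jY_h+\sum_{i<j}A^i(\ell-e_{h+j-i})$ and $\|A^if\|_1\le m^i\|f\|_1$. Thus
\[
\|Y_{h+j}\|_1\ge\lambda\|Y_h\|_1-C',
\]
where $C'$ does not depend on $h$. If $\|Y_h\|_1>C'/(\lambda-1)$ for some $h$, then $\|Y_{h+ij}\|_1$ grows at least like $\lambda^i$. This contradicts $\|Y_h\|_1\le V_h^{1/2}=O(m^{h/3})$, which follows from \eqref{eq:Vrate}. So $\|Y_h\|_1$ is bounded.

Regard all the $Y_h$ as functions of the same ideal tree, and put $\bar Y=H^{-1}\sum_{h<H}Y_h$. Then
\[
\ell+A\bar Y-\bar Y=\frac1H\Big(Y_H+\sum_{h=1}^He_h\Big).
\]
Hence $\kappa^*\le\kappa+\|Y_H\|_1/(2H)$, and letting $H\to\infty$ gives $\kappa^*\le\kappa$.

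(iii) By Jensen's inequality, $E(\pm U_h)_+\ge\frac12E|\ell|>\kappa$. Hence $E(\pm e_h)_+=\kappa$ and $V_h>0$ for $h\ge1$. Iterating \eqref{eq:Y} gives
\[
\Lambda_h=Y_h+\sum_{|w|<h}e_{h-|w|}(T_w).
\]
On the event $\{\pm e_{h-|w|}(T_w)>0\}$ we have $Y_h=Y_h^{w,\pm}$. Given that $w$ is present, $Y_h^{w,\pm}$ is independent of $T_w$. Multiplying by $Y_h$ and taking expectations, we obtain
\begin{equation}\label{eq:finiteid}
c_h=V_h+\kappa E\sum_{|w|<h}(Y_h^{w,+}-Y_h^{w,-})=V_h+\kappa(\beta_h^++\beta_h^-).
\end{equation}
Clipping is $1$-Lipschitz, so $\beta_h^\pm\le b_h^\pm+m\beta_{h-1}^\pm$. By \eqref{eq:bounds}, each of the two non-negative sequences
\[
m^{-h}\beta_h^\pm+C\kappa^{-1/3}\sum_{j>h}m^{-j/3}
\]
is non-increasing. Their sum converges locally uniformly, by \eqref{eq:finiteid} and (i). Hence each of them does, and (iii) follows.
\end{proof}

\subsection{Proof of asymptotic properties}

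The key step is the analysis of a single correction.

\begin{lem}\label{lem:step}
Let $\theta_n$ converge in $\Theta$. Let $\vartheta_n\in\Theta$ be deterministic, with $|\theta_n-\vartheta_n|+\eps_n=O(\rho_n(\theta_n))$. With $L=\lfloor n/20\rfloor$, put
\[
\xi_n=\frac{m_n^{n/2}}{Z_{n-L}\,c_L(\theta_n)}\sum_{|w|=n-L}Y_L^{\theta_n}(T_w).
\]
Then \eqref{eq:clt} holds. Moreover, \eqref{eq:expansion} holds with $\vartheta_n+D_n(\vartheta_n)$ in place of $\hat\theta_n$, uniformly over the compatible trees.
\end{lem}

\begin{proof}
We drop the index from $\theta_n$, $\vartheta_n$, $\eps_n$ and $m_n$, and we put $\delta=\theta-\vartheta$. For $j\le n$ we have $m(\vartheta)^j=m^j(1+O(n|\delta|))$.

Given the first $n-L$ generations, the summands in $\xi_n$ are i.i.d.\ and centred. Their variance is asymptotic to $vm^L$, and they are bounded by $Cm^{2L/3}=o(m^{n/2})$. Lindeberg's theorem and Lemma~\ref{lem:basic} give \eqref{eq:clt}, because $S$ and $\{Z_{n-L}>0\}$ differ by an event of vanishing probability.

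We shall use the following change of measure. If $f$ is a function on $\cT_L$ with $E_\theta f^2+E_\vartheta f^2=O(m^{4L})$, then
\begin{equation}\label{eq:change}
|E_\theta f-E_\vartheta f|\le\|G_\theta^L-G_\vartheta^L\|_1^{1/2}(E_\theta f^2+E_\vartheta f^2)^{1/2}=O(m^{-n/5+9L/4})=o(1).
\end{equation}

\emph{Step 1: heights up to $L$.} Let $F=Y_L^\vartheta$. Define $F^\pm$ on the marked ideal tree by running \eqref{eq:Y} with each aberrant individual of height $j\ge1$ reset to $\pm b_j^\pm$. By monotonicity, $F^-\le F(t)\le F^+$ for every compatible $t$. All three functions are bounded by $Cm^{2L/3}$. By Lemma~\ref{lem:basic}(ii),
\[
E_\theta F=\delta c_L(\vartheta)+O(\delta^2m^{5L/3}).
\]
Let $M=Z_0+\dots+Z_{L-1}$. Separating the cases of one mark and of several marks gives
\[
E\big[|F^\pm-F|\,\big|\,T\big]=\eps\sum_{|w|<L}|F^{w,\pm}-F|+O(\eps^2M^2m^{2L/3}).
\]
The sum is at most $CMm^{2L/3}$, so \eqref{eq:change} applies to it. Since $\eps m^{8L/3}\to0$, we obtain
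\[
E_\theta|F^\pm-F|=\eps\beta_L^\pm(\vartheta)+o(\eps),\qquad E_\theta(F^\pm-F)^2=O(\eps m^{5L/3})=o(m^L).
\]
Write $F_w$ and $F_w^\pm$ for the values on the ideal subtree of an individual $w$ of generation $n-L$. We have $\delta^2m^{2L/3}=o(m^{-n/2})$, so Chebyshev's inequality yields
\begin{equation}\label{eq:sum}
\sum_wF_w^\pm=\sum_w(F_w-E_\theta F)+Z_{n-L}\big(\delta c_L(\vartheta)\pm\eps\beta_L^\pm(\vartheta)\big)+o_P(\eps m^n+m^{n/2}).
\end{equation}

\emph{Step 2: heights above $L$.} Run the truncated sums on the ideal tree, starting from the values $F_w^\pm$ and resetting each aberrant individual of height $j>L$ to $\pm m(\vartheta)^{3j/4}$. Call the results $\Sigma^\pm$. By monotonicity, $\Sigma^-\le\Sigma_n(\vartheta)\le\Sigma^+$ for every compatible tree.

Truncation is $1$-Lipschitz. Omitting these resets therefore changes $\Sigma^\pm$ by a quantity whose absolute value has mean at most
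\[
C\eps\sum_{j>L}m^{n-j}m^{3j/4}=o(\eps m^n).
\]
Next, $|E_\theta F^\pm|=O(\rho_nm^L)$. By \eqref{eq:MZ}, the sum of the $F_w^\pm$ over the descendants of an individual of height $j$ has $L^r$ norm
\[
O\big(m^{(j-L)/2}m^{2L/3}+m^j\rho_n\big)=O(m^{2j/3}),
\]
uniformly for $L<j\le n$. Take $r=240$. The expected number of individuals for which this sum exceeds the truncation level in absolute value is $O(\sum_{j>L}m^{n-j}m^{-20j})=o(1)$. Consequently,
\[
\Sigma^\pm=\sum_wF_w^\pm+o_P(\eps m^n+m^{n/2}).
\]

\emph{Step 3: the denominator.} There is an aberrant individual before generation $g$ with probability $O(\eps m^g)=o(1)$. Otherwise $Z_g(t)=Z_g$ for every compatible $t$. By Lemma~\ref{lem:basic}, given $S$,
\[
\frac{Z_{n-L}}{Z_g\,m(\vartheta)^{n-L-g}}=1+O_P(m^{-n/6}).
\]
Also, $\delta m^{-n/6}=o(m^{-n/2})$. By Proposition~\ref{prop:info}, $\beta_L^\pm(\vartheta)/c_L(\vartheta)\to\gamma^\pm$ and $c_L(\vartheta)/c_L(\theta)\to1$. Together with \eqref{eq:sum} and Step 2, this proves the assertion with $F-E_\theta F$ in place of $Y_L^\theta$ in the definition of $\xi_n$.

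\emph{Step 4: the noise term.} It remains to show that $\mathrm{Var}_\theta(Y_L^\vartheta-Y_L^\theta)=o(m^L)$. Fix $H$. At either parameter value, and under the corresponding law, \eqref{eq:bounds} gives
\[
\|Y_L-A^{L-H}Y_H\|_2\le\sum_{H<j\le L}m^{(L-j)/2}\|\ell-e_j\|_2\le Cm^{L/2-H/6}.
\]
The fourth moment of $Y_L^\vartheta-A^{L-H}Y_H^\vartheta$ is $O(m^{4L})$ under both laws. By \eqref{eq:change}, the bound for $\vartheta$ therefore also holds under $P_\theta$, up to $o(1)$. Finally,
\[
\mathrm{Var}_\theta\big(A^{L-H}(Y_H^\vartheta-Y_H^\theta)\big)\le m^{L}E_\theta(Y_H^\vartheta-Y_H^\theta)^2+Cm^{2L}(E_\theta Y_H^\vartheta)^2=o(m^L),
\]
because $Y_H$ is bounded and continuous in the parameter, and $E_\theta Y_H^\vartheta=O(\delta)$. Letting $n\to\infty$ and then $H\to\infty$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:fixed}}]
Let $\zeta=\min_\theta P_\theta[S]$. Put $\psi(0)=0$ and $\psi(z)=zP[\mathrm{Bin}(z-1,\zeta)\le1]$ for $z\ge1$. Since $\psi(z)\to0$ as $z\to\infty$, Lemma~\ref{lem:basic}(iii) allows us to fix $k$ with $\sup_\theta E_\theta\psi(Z_k)\le1/4$. Write $\rho_h=\rho_h(\theta)$ and
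\[
J_h=[\theta-\gamma^-\eps-\rho_h,\ \theta+\gamma^+\eps+\rho_h].
\]

\emph{Step 1: updates at small heights.} Say that the update \emph{fails} at height $h$ if $Z_h>0$ and $\cU_h(u)\notin J_h$ for some $u\in J_{h-k}\cap\Theta$ and some compatible $t$ with $Z_h(t)>0$. Let $\pi_h(K)$ be the supremum of the probability of failure over $\theta\in\Theta$ and $\eps\le K\rho_h$.

We claim that $\pi_h(K)\to0$ for each $K$. By compactness, it suffices to consider convergent sequences of parameters. The relevant $u$ satisfy $|u-\theta|=O(\rho_h)$, so $\rho_h(u)/\rho_h\to1$ uniformly. Their roundings thus lie in a deterministic set of bounded cardinality within $O(\rho_h)$ of $\theta$. By Lemma~\ref{lem:step}, all the targets belong to $J_h$ with probability tending to one, given $S$. For large $h$, the interval onto which the target is projected meets $J_h$. The projection then belongs to $J_h$ too. Since $P_\theta[Z_h>0,S^c]\to0$ uniformly, the claim follows.

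Hence there is a non-decreasing sequence $K_h\to\infty$, with $1\le K_h\le h$, such that $\pi_h':=\pi_h(K_h)\to0$.

\emph{Step 2: updates at large heights.} Consider only the heights $h\in[h_0,n]$ with $h\equiv n\pmod k$. Let $h_*$ be the first of them with $\eps>K_h\rho_h$, or $h_*=\infty$ if there is none. As $\eps\to0$, $h_*\to\infty$ uniformly in $\theta$ and $n$. We may therefore assume that $h_*$ is large, and that $h_*\ge h_0+k$.

Put $J_h'=J_h$ for $h<h_*$. For $h\ge h_*$, let $J_h'$ be $J_{h-k}'$ enlarged on each side by
\[
2\sup\{\rho_{h-k}(u):u\in\Theta,\ |u-\theta|\le1/h_*\}\le C\rho_he^{Ch/h_*}.
\]
These enlargements add up to at most $C\rho_{h_*}$. Since $\eps\le h_*\rho_{h_*-k}$, all the intervals $J_h'$ with $h\ge h_*-k$ lie within $1/h_*$ of $\theta$. Thus, for $h\ge h_*$, the update maps $J_{h-k}'\cap\Theta$ into $J_h'$ whatever the data are. Moreover, $\rho_{h_*}<\eps/K_{h_*}$. So $J_n'-\theta$ is contained in the interval of the theorem, for a suitable function $\omega(\eps)\to0$.

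\emph{Step 3: the medians.} Call a marked ideal tree of height $h$ \emph{good} if $\hat\theta_h(t)\in J_h'$ for every compatible $t$. Call it \emph{void} if $Z_h(t)=0$ for every compatible $t$, and \emph{bad} in all other cases. Let $q_h$ be the probability that it is bad. The ideal tree is itself compatible, so the probability of not being void is at least $\zeta$.

Suppose that there is no aberrant individual before generation $k$. The marked subtrees rooted in generation $k$ are i.i.d.\ given $Z_k$. If all of them are void, the tree is void. If the good ones outnumber the bad ones, the median lies in $J_{h-k}'$ for every compatible tree. The tree is then good, unless $h<h_*$ and the update fails.

In the remaining cases, either at least two subtrees are bad, or one is bad and at most one of the others is not void. Therefore, for a constant $C_1$ depending on $k$ but not on $h_0$,
\[
q_h\le C_1\eps+\pi_h'+q_{h-k}^2E[Z_k^2]+q_{h-k}E\psi(Z_k)\le C_1\eps+\pi_h'+C_1q_{h-k}^2+\tfrac14q_{h-k}.
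\]

\emph{Step 4: the initial heights.} Compactness, identifiability and $I>0$ imply that $|\theta-\theta'|\le C\|p_\theta-p_{\theta'}\|_{l_2}$. The empirical distribution of $z$ records has mean squared $l_2$ error at most $1/z$. On the ideal tree, the initial estimator is thus defined and farther than $\rho_h$ from $\theta$ with probability at most
\[
E\big[\min\{1,C/(\rho_h^2Z_{h-1})\};\,Z_{h-1}>0\big].
\]
This tends to zero uniformly, by Lemma~\ref{lem:basic}. At an initial height, $q_h$ exceeds this bound by at most the probability $O(\eps m^h)$ of a mark.

Choose $h_0$ large and then $\eps_0$ small, so that $q_h\le1/(4C_1)$ at the initial heights and $C_1\eps+\pi_h'\le1/(8C_1)$ for $h\ge h_0$. By induction,
\[
q_h\le\tfrac12q_{h-k}+C_1\eps+\pi_h'\le1/(4C_1)
\]
at all later heights. Hence $q_n\le2C_1\eps+o(1)$, where the last term is uniform in $\theta$ and $\eps$. On $S$ the tree is not void. Dividing by $P_\theta[S]\ge\zeta$ finishes the proof.
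\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:expansion}}]
Take $\xi_n$ from Lemma~\ref{lem:step}. Its definition and \eqref{eq:clt} do not involve the contamination. Passing to subsequences, we may assume that $\eps_n/\rho_n(\theta_n)$ either tends to infinity or is bounded. In the first case, \eqref{eq:expansion} follows from Theorem~\ref{thm:fixed}.

In the second case, $h_*=\infty$ for large $n$, and $q_{n-k}\to0$. With probability tending to one, there is no mark before generation $k$ and no subtree rooted in that generation is bad. On $S$, the median $u$ then lies in $J_{n-k}$. As in Step 1 above, its rounding takes a bounded number of deterministic values. By Lemma~\ref{lem:step}, the target satisfies \eqref{eq:expansion}.

Since $\theta$ is interior, for large $n$ the estimate $\hat\theta_n$ is at most the larger of the target and
\[
u-2\rho_{n-k}(u)\le\theta_n+\gamma^+\eps_n-\tfrac12\rho_n(\theta_n).
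\]
As $m_n^{-n/2}\xi_n=o_P(\rho_n(\theta_n))$, the upper bound implicit in \eqref{eq:expansion} follows. The lower bound is symmetric.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:bayes}}]
Part (i) is immediate. For (ii), Theorem~\ref{thm:expansion} gives $n(\hat\theta_n-\bar\theta_n)\to0$. After rescaling, the conditioning interval therefore contains any given bounded set with probability tending to one. The integral of $(1+|y|)f_n(y)$ over its complement tends to zero, which proves the result.
\end{proof}

\subsection{Proof of robustness properties}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lfd}}]
By construction, $\mu_i^h=(1-\eps)\nu_i^h+\eps Q_i^h$ for probability measures $Q_i^h$. Here $Q_0^h$ is concentrated on $\{R_h=r_h^+\}$ and $Q_1^h$ on $\{R_h=r_h^-\}$. Draw the replacement subtree of each aberrant individual of height $h$ independently from $Q_i^h$. By induction, this mechanism produces $\mu_i^n$, which proves (i).

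Under $p_0$, this mechanism gives every replaced subtree of height $h$ the largest possible value, $r_h^+$. The recursion \eqref{eq:R} is non-decreasing in each $R_{h-1}(t_j)$. Hence, for every marked ideal tree, the mechanism maximizes $R_n$ over the compatible trees. Under $p_1$, the corresponding mechanism minimizes it. This proves (ii).

A Neyman--Pearson test based on $R_n$ is a non-decreasing function of $R_n$. By (ii), its worst-case errors occur at $\mu_0^n$ and $\mu_1^n$. At this pair no test does better, and (iii) follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:minimax}}]
\emph{Upper bound.} Only (ii) needs an argument. Let $|\theta_n-\theta_0|\le\sqrt{d_n}$. Then $d_n^2m_n^n\to s$. Indeed, along indices with $d_n\le n^{-3}$ we have $(m_n/m(\theta_0))^n\to1$. Along the remaining indices, both $d_n^2m_n^n$ and $d_n^2m(\theta_0)^n$ tend to infinity.

By \eqref{eq:identity}, $\frac12\eps_n(\gamma^++\gamma^-)=d_n(1-v/c+o(1))$. Theorem~\ref{thm:expansion} then gives
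\[
\pm(\tilde\theta_n-\theta_n)\le\pm m_n^{-n/2}\xi_n+d_n(1-v/c)+o_P(d_n+m_n^{-n/2}).
\]
By \eqref{eq:clt}, the upper limit of either error probability is at most
\[
P\Big[\frac{\sqrt v}{c\sqrt W}\,\mathcal N\ge\frac{\sqrt s\,v}{c}\ \Big|\ S\Big]=E\big[\Phi(-\sqrt{svW})\,\big|\,S\big].
\]
The parameters and the mechanisms were arbitrary, so this bounds the maximal risk.

\emph{Reduction to testing.} Put $\theta_\pm=\theta_0\pm d_n$ and fix a mechanism at each point. Let $\tau_n$ be the total variation distance between the two laws of the data. Every estimator satisfies
\[
P_{\theta_-}[\tilde\theta\ge\theta_0]+P_{\theta_+}[\tilde\theta<\theta_0]\ge1-\tau_n.
\]
Under either $\theta_\pm$, the probability that the ideal tree is a given finite tree and has no marks converges to the probability of that tree under $\theta_0$. Also, $P_{\theta_\pm}[S^c]\to P_{\theta_0}[S^c]$. By Scheff\'e's lemma, the contributions of $S^c$ to the two probabilities above add up to $P_{\theta_0}[S^c]+o(1)$, uniformly over estimators. Thus
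\begin{equation}\label{eq:reduce}
2P_{\theta_0}[S]\,\cR_n+P_{\theta_0}[S^c]\ge1-\tau_n-o(1).
\end{equation}

We use the mechanisms of Theorem~\ref{thm:lfd} for $p_0=p_{\theta_-}$ and $p_1=p_{\theta_+}$, and we write $\delta=2d_n$ and $\eps=\eps_n$. We consider $R_h$ under $\mu_0^h$ and $\tilde R_h$ under $\nu_0^h$. Both have mean one, and $1-\tau_n=E\min\{R_n,1\}$. The following lemma compares \eqref{eq:R} with its linearization, uniformly in the height.

\begin{lem}\label{lem:compare}
For all $h$, $R_h\preceq\tilde R_h$. Moreover, let $Y$ and $Y'$ be bounded centred functions of the ideal tree under $\theta_0$, with $\frac12\|\ell+AY-Y'\|_1<\kappa$. Then, for all large $n$ and every $h$,
\[
R_{h-1}\preceq1+\delta Y\quad\Longrightarrow\quad R_h\preceq1+\delta Y'.
\]
\end{lem}

\begin{proof}
For $1\le y<r_h^+$, the set $\{R_h>y\}=\{\tilde R_h>y\}$ has $Q_0^h$-measure one and $Q_1^h$-measure zero. Hence
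\[
E(R_h-y)_+=(1-\eps)E(\tilde R_h-y)_+-\eps y.
\]
Likewise, $E(y-R_h)_+=(1-\eps)E(y-\tilde R_h)_+-\eps$ for $r_h^-<y\le1$. Beyond the clipping levels, the left-hand sides vanish. Therefore
\begin{equation}\label{eq:Rexcess}
\cE^\pm(R_h-1,z)\le\big(\cE^\pm(\tilde R_h-1,z)-\eps\big)_+,\qquad z\ge0,
\end{equation}
which proves the first assertion.

Let $x\sim p_0$ and $r=p_1(x)/p_0(x)$. Let $\eta_i$ be independent copies of $Y$, independent of $x$, and put $B_j=\prod_{i\le j}(1+\delta\eta_i)$. The hypothesis implies $\tilde R_h\preceq rB_N$. For small $\delta$ the factors are positive and have mean one. Telescoping gives $E|B_j-1|\le j\delta\|Y\|_1$, and hence
\[
E\Big|B_j-1-\delta\sum_{i\le j}\eta_i\Big|=E\Big|\delta\sum_{i\le j}\eta_i(B_{i-1}-1)\Big|\le j^2\delta^2\|Y\|_1^2.
\]
By Lemma~\ref{lem:basic}(ii), $E|r-1-\delta\ell_{\theta_-}|=O(\delta^2)$. Writing
\[
rB_N=(r-1-\delta\ell_{\theta_-})B_N+\delta\ell_{\theta_-}(B_N-1)+\delta\ell_{\theta_-}+B_N
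\]
and using (H2), we obtain
\[
E\Big|\frac{rB_N-1}{\delta}-\ell_{\theta_-}(x)-\sum_{i\le N}\eta_i\Big|=O(\delta).
\]
The variable $\ell_{\theta_-}(x)+\sum_{i\le N}\eta_i$ is uniformly integrable, and it converges in law to $\ell+AY$ under $\theta_0$. Thus, uniformly in $z\ge0$ and $h$,
\[
\delta^{-1}\cE^\pm(\tilde R_h-1,\delta z)\le\cE^\pm(\ell+AY,z)+o(1)\le\cE^\pm(Y',z)+\tfrac12\|\ell+AY-Y'\|_1+o(1).
\]
Since $\eps/\delta\to\kappa$, the conclusion follows from \eqref{eq:Rexcess}.
\end{proof}

\emph{Lower bound in (i).} Choose $Y$ in \eqref{eq:kstar} with $\frac12\|\ell+AY-Y\|_1<\kappa$. We have $R_0=1\preceq1+\delta Y$. For large $n$, Lemma~\ref{lem:compare} with $Y'=Y$ gives $R_h\preceq1+\delta Y$ for every $h$. Hence $\tau_n=E(R_n-1)_+\le\delta\|Y\|_1\to0$, and \eqref{eq:reduce} gives $\liminf\cR_n\ge1/2$.

\emph{Lower bound in (ii).} We may assume $s<\infty$. Then $d_n$ is exponentially small, and $m(\theta_\pm)^n\sim m^n$, where $m=m(\theta_0)$. Fix $\kappa'<\kappa$ and $H$, and let $Y_h$ and $V_h$ correspond to $(\theta_0,\kappa')$. Since $\frac12\|\ell+AY_{h-1}-Y_h\|_1\le\kappa'$, applying Lemma~\ref{lem:compare} $H$ times gives $R_H\preceq1+\delta Y_H$ for large $n$.

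Above height $H$ we use only $R_h\preceq\tilde R_h$. By induction,
\[
R_n\preceq B'B'',\qquad B'=\frac{G_{\theta_+}^{n-H}}{G_{\theta_-}^{n-H}}(T),\qquad B''=\prod_{i\le Z_{n-H}}(1+\delta\eta_i).
\]
Here $T$ is ideal with parameter $\theta_-$, and the $\eta_i$ are independent copies of $Y_H$, independent of $T$. By Lemma~\ref{lem:basic}(ii),
\[
E|B'B''-B''|=E|B'-1|\le C\delta m^{(n-H)/2}.
\]
By Lemma~\ref{lem:basic}, $\delta^2Z_{n-H}V_H$ converges in law to $\sigma_H^2=4s\,m^{-H}V_HW$. The $\eta_i$ are bounded, so the central limit theorem gives $\log B''\xrightarrow{d}\sigma_H\mathcal N-\sigma_H^2/2$. For $\sigma\ge0$ one has $E\min\{e^{\sigma\mathcal N-\sigma^2/2},1\}=2\Phi(-\sigma/2)$. As $\min\{\cdot,1\}$ is concave,
\[
\liminf_n(1-\tau_n)\ge2E\Phi\big(-\sqrt{s\,m^{-H}V_HW}\big)-C\sqrt s\,m^{-H/2}.
\]
Let $H\to\infty$ and then $\kappa'\uparrow\kappa$. Since $W=0$ on $S^c$, the right-hand side tends to
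\[
P_{\theta_0}[S^c]+2P_{\theta_0}[S]\,E\big[\Phi(-\sqrt{svW})\,\big|\,S\big].
\]
With \eqref{eq:reduce}, this completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:counts}}]
Inequality \eqref{eq:reduce} also holds when the data are the counts. It is therefore enough to find mechanisms at $\theta_\pm$ for which the laws of the counts satisfy $\tau_n\to0$.

List the ideal individuals generation by generation. Let $w$ be the first aberrant one, and let $z$ be the total number of children of the other members of its generation. Give $w$ a fixed record $x_z$ with $N(x_z)=z$. Let its children found independent trees with parameter $\theta_\mp$ when the true parameter is $\theta_\pm$. Leave everything else unchanged.

Let $\mathcal D$ consist of the position of $w$ and the ideal records up to and including its generation. If there is no aberrant individual, let $\mathcal D$ be the whole tree, which is then finite almost surely. Given $\mathcal D$, the counts up to generation $|w|$ are determined. Under both hypotheses, the later counts are those of $z$ independent trees with parameter $\theta_+$ together with $z$ independent trees with parameter $\theta_-$. Hence $\tau_n$ is at most the total variation distance between the two laws of $\mathcal D$.

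Generate the records and the marks, in the above order, from independent i.i.d.\ sequences. The index $J$ of the first mark has mean $1/\eps_n$. The number of records in $\mathcal D$ is at most $1+\sum_{j<J}N(x_j')$, where $x_j'$ is the $j$-th record, and this has mean at most $C/\eps_n$. Take $M=\lceil K/\eps_n\rceil$. Outside an event of probability at most $C/K$, the variable $\mathcal D$ is a fixed function of the first $M$ records and marks.

The derivative of $p_\theta^{\otimes M}$ has $l_1$ norm at most $\sqrt{MI(\theta)}$. Therefore $\tau_n\le C/K+Cd_n\sqrt M$. Letting $n\to\infty$ and then $K\to\infty$ proves the theorem.
\end{proof}

\subsection{Additional details of the example in Subsection \ref{sec:cells}}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:multi}}]
Apply \eqref{eq:Y} to each coordinate of the score, with a common constant $\kappa$. Let $c_h=E[Y_h\Lambda_h^{\mathsf T}]$, which is now a matrix. The proof of Proposition~\ref{prop:info} applies entry by entry. It shows that $m^{-h}c_h$ converges uniformly to a matrix within $O(\kappa^{1/3})$ of $I/(m-1)$. Fix $\kappa$ so small that this limit is invertible on $\Theta$ and that $v>0$ in each coordinate. Then $c_L^{-1}=O(m^{-L})$ for large $L$, and $\beta_L^\pm=O(m^L)$ in each coordinate.

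Compute $\Sigma_h$ coordinatewise, and in $D_h$ replace division by $c_L$ with multiplication by $c_L^{-1}$. Take roundings, medians and projections coordinatewise. Lemma~\ref{lem:basic} holds along segments of $\Theta$, and Steps 1 and 2 of Lemma~\ref{lem:step} apply to each coordinate of $\Sigma_n$. The centred sum in \eqref{eq:sum} is $O_P(m^{n/2})$. Step 3 then gives, for a constant $\Gamma$,
\[
|\vartheta_n+D_n(\vartheta_n)-\theta_n|_\infty\le\Gamma\eps_n+o_P(\eps_n)+O_P(m_n^{-n/2}).
\]
This is the only property of the correction used in the proof of Theorem~\ref{thm:fixed}. That proof therefore applies with $J_h$ equal to the cube of centre $\theta$ and half-side $\Gamma\eps+\rho_h$. The argument for Theorem~\ref{thm:expansion}, applied to each coordinate, gives the stated rate.
\end{proof}

\end{document}
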